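# Exact Tail Asymptotics for a Discrete-Time Preemptive Priority System with Parallel Servers: A Continuum of Tail Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a discrete-time system of $c$ servers. Each server has its own queue of high-priority work, and all servers share one queue of preemptible low-priority customers with geometric service times. The two inputs are independent, i.i.d. over slots, light-tailed and aperiodic. The amounts of high-priority work that reach different servers in one slot may be dependent. For a stable system satisfying an explicit condition on the input, we prove that the stationary low-priority queue length obeys $\mathbb P(L=n)\sim Cn^{-\kappa}R^{-n}$. We determine $R$ and $\kappa$ for every $c$, critical cases included. The condition always holds for independent or compound Poisson high-priority inputs, and for a uniformly routed Bernoulli stream with geometric service times on identical servers. When the condition is strictly violated, the tail decays at a slower exponential rate. The exponent $\kappa$ is given by Dirichlet eigenvalues of spherical simplices. One server allows only $\kappa=0,\frac12,\frac32$, whereas every real $\kappa>\frac12$ occurs with two servers. For the routed Bernoulli stream on two servers, the counterpart of $\frac32$ is explicit and takes every value in $(3,4)$.

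**MSC (2020):** 60K25, 60J10, 60G50.

**Keywords:** Discrete-time queue · Preemptive priority · Parallel servers · Exact tail asymptotics · Random walks in cones

## 1 Introduction

Preemptive priority lets background traffic use the capacity that urgent traffic leaves idle. Batch jobs on a cluster and secondary users of radio channels are served in this way. Stationary distributions have been computed for many such systems, for instance by Gail, Hantler and Taylor [10] for pooled servers and by Sleptchenko et al. [17] for many classes.

The tails of these distributions are more delicate. Abate and Whitt [1] showed that a low-priority tail need not be purely exponential, even when the service times are exponential. The two-class single-server queue was analyzed with the kernel method by Li and Zhao [15] in continuous time. Song, Liu and Dai [18] did the same in discrete time, assuming that low-priority service is not the faster one. They found three types of tail: geometric, and geometric multiplied by $n^{-1/2}$ or by $n^{-3/2}$. With one more prefactor, $n$, the same list describes the boundary probabilities of nearest-neighbor reflecting random walks in the quarter plane; see Kobayashi and Miyazawa [14] and the survey of Zhao [19]. The list is short because a quadratic kernel produces only poles and square-root branch points. In higher dimensions the method has been carried out for special models, such as the tandem queue of Dai, Dawson and Zhao [4].

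Two questions arise. Does the list of types remain discrete when the dimension grows? And does the dependence between events in the same slot merely complicate the formulas, or can it change the type of the tail?

We answer both for a $c$-server version of the model of [18]. Each server has its own high-priority queue and the low-priority queue is shared, so the state has $c+1$ unbounded coordinates. We assume stability, light tails, aperiodicity and condition (C) of Section 3. Theorem 5.1 then gives
$$\mathbb P(L=n)\sim C_l\,n^{-\kappa}R^{-n}$$
for every $c$, with a formula for $\kappa$ that includes all critical cases. The possible values of $\kappa$ form exactly the set $\{0\}\cup[\frac12,\infty)$ (Theorem 6.2). Condition (C) is automatic for several standard inputs, and it is necessary except possibly in a boundary case (Theorem 5.2). We do not obtain exact asymptotics when it fails.

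The new types already appear in a very simple system. Take the model of [18], add a second server, and route each high-priority customer by a fair coin. Let the high- and low-priority arrival probabilities be $\frac12$ and $\frac19$, and let both completion probabilities be $\frac12$. Then
$$\mathbb P(L=n)\sim C_l\,n^{-1-\pi/\arccos(1/4)}\,(3/8)^n .$$
The exponent is irrational, so the generating function is not algebraic. If the number of high-priority arrivals per slot is Poisson rather than Bernoulli, the exponent can only be $0$, $1$ or $3$. Real exponents are familiar when transition rates depend on the level, as in retrial queues [13]. In this example, however, the queue lengths form a random walk with bounded jumps that is homogeneous away from the boundary.

Several ingredients come from earlier work. Expressing stationary probabilities through the Green function of a twisted process without boundary is the approach of Foley and McDonald [9]. We use the limit theorems for random walks in cones of Denisov and Wachtel [5, 6] and Duraj and Wachtel [8], and the device from [5] of cutting a path into pieces and reversing the last one. Exit from a cone in the presence of drift was studied by Duraj [7], Garbit and Raschel [11, 12], and Nguyen and Wachtel [16]; our minimization (3.2) is an analogue of the one in [12]. Bostan, Raschel and Salvy [3] used irrational cone exponents to prove transcendence results for lattice paths. Our contribution is to connect the stationary queue to these exponents. This requires a walk that is constrained in one set of coordinates as seen from its start, and in another set as seen from its end.

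Section 2 describes the model and derives the identity on which the analysis rests. Section 3 solves the kernel equation. Section 4 proves the Key Lemma on constrained walks. Section 5 contains the main theorem and its partial converse, and Section 6 computes the exponents for particular inputs.

## 2 Model description and fundamental form

We write $[c]=\{1,\dots,c\}$, $\mathbf 1=(1,\dots,1)$, and $\bar p=1-p$ for a probability $p$. Inequalities, maxima, minima, and positive and negative parts of vectors are taken coordinatewise. For $F\subset[c]$, $x_F$ is the restriction of $x$ to $F$, and $x^F\in\mathbb R^c$ is $x$ with the coordinates outside $F$ set to zero. The letters $C$ and $\delta$ denote positive constants that may change from line to line.

At the start of slot $t$, server $i$ receives $B_i(t)\in\mathbb Z_+$ units of high-priority work, and $A(t)\in\mathbb Z_+$ customers join the low-priority queue. A server that has high-priority work performs one unit of it. Otherwise the server is *free* in that slot. Low-priority customers are placed on the free servers, at most one on each, in increasing order of the server index. A customer on server $i$ departs at the end of the slot if $\varepsilon_i(t)=1$, and otherwise returns to the common queue. Here $\varepsilon_i(t)$ is Bernoulli with parameter $\mu_i\in(0,1)$.

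The sequences $(B(t))$, $(A(t))$, $(\varepsilon_1(t)),\dots,(\varepsilon_c(t))$ are independent of each other, and each is i.i.d. The coordinates of $B(t)$ may be dependent. Put
$$X(t)=B(t)-\mathbf 1,\qquad S(t)=X(1)+\dots+X(t),\qquad \phi(\eta)=\mathbb Ee^{\langle\eta,X\rangle},\qquad \psi(z)=\mathbb Ez^{A}.$$
The following assumptions hold throughout.

- **(A1)** $\mathbb P(B=0)>0$ and $\mathbb P(A=0)>0$. The supports of $B$ and $A$ generate the groups $\mathbb Z^c$ and $\mathbb Z$.
- **(A2)** The sets $\{\eta\in\mathbb R^c:\phi(\eta)<\infty\}$ and $\{z>0:\psi(z)<\infty\}$ are open.
- **(A3)** $\mathbb EB_i<1$ for all $i$, and $\mathbb EA<\sum_i\mu_i(1-\mathbb EB_i)$.

Let $V(t)$ be the vector of high-priority workloads at the end of slot $t$, so that $V(t)=(V(t-1)+X(t))^+$. Let $U_i(t)$ be the number of slots among $1,\dots,t$ in which server $i$ is free. A subscript $y$ on $\mathbb P$ or $\mathbb E$ means that $V(0)=y$. In that case
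$$U(t)=\Big(-y-\min_{0\le s\le t}S(s)\Big)^+,\qquad V(t)=y+S(t)+U(t)=\max\Big\{y+S(t),\ \max_{0\le s\le t}\big(S(t)-S(s)\big)\Big\}.\tag{2.1}$$

Let $N(t)$ be the sum of the $\varepsilon_i(s)$ over all $s\le t$ and all servers $i$ free in slot $s$, and set
$$Y(t)=A(1)+\dots+A(t)-N(t).$$
Because priority is preemptive, the Markov additive process $(V,Y)$ does not depend on the low-priority queue length $L(t)$. Let $\ell(t)$ be the sum of the $\varepsilon_i(t)$ over the free servers that receive no customer in slot $t$. Then
$$L(t)=L(t-1)+Y(t)-Y(t-1)+\ell(t),\qquad 0\le\ell(t)\le c,\qquad \ell(t)>0\ \Rightarrow\ L(t)<c.\tag{2.2}$$

By Loynes' construction, the stationary law of $V$ is that of $\sup_{t\ge0}S(t)$. Under this law server $i$ is free with probability $1-\mathbb EB_i$, so $Y$ has stationary ergodic increments with negative mean. If $L(0)=0$, then (2.2) gives $L(t)\le c+\max_{s\le t}(Y(t)-Y(s))$, which is tight. Hence the chain $(V,L)$ has a stationary distribution. It is unique, because the empty state is accessible from every state. We write $(V,L,\ell)$ for a stationary version of $(V(t),L(t),\ell(t))$.

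Fix $J\subset[c]$; it will be specified in Section 3. For $x\in\mathbb Z_+^J$ define the Green function
$$G(y,x,n)=\sum_{t\ge0}\mathbb P_y\big(V_J(t)=x,\ Y(t)=n\big).$$
The next identity takes the place of the fundamental form for generating functions.

**Lemma 2.1** *Suppose that $\mathbb E\,G(V,x,n)<\infty$ for all $n\ge1$. Then, for $n\ge c$,*
$$\mathbb P(V_J=x,\ L=n)=\mathbb E\big[G(V,x,n-L)-G(V,x,n-L+\ell);\ \ell>0\big].\tag{2.3}$$

*Proof:* In the stationary system put $\Xi_t=L(t)+Y(T)-Y(t)$ for $0\le t\le T$. Then $\Xi_T=L(T)$, and $\Xi_{t-1}=\Xi_t-\ell(t)$ by (2.2). Let $p_k(y,j)=\mathbb P_y(V_J(k)=x,Y(k)=j)$. We telescope $\mathbb P(V_J(T)=x,\Xi_t=n)$ over $t$ and apply the Markov property at time $t$. This gives
$$\mathbb P(V_J=x,L=n)-\mathbb P(V_J(T)=x,\Xi_0=n)=\sum_{k=0}^{T-1}\mathbb E\big[p_k(V,n-L)-p_k(V,n-L+\ell);\ \ell>0\big].$$
As $T\to\infty$, $\Xi_0=L(0)+Y(T)\to-\infty$ almost surely. On $\{\ell>0\}$ both $n-L$ and $n-L+\ell$ lie in $[1,n+c]$, so the series converges absolutely. □

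## 3 Kernel equation and change of measure

For $z\ge1$ let $\beta_i(z)=-\log(\bar\mu_i+\mu_i/z)$. Given the high-priority input, $N(t)$ is a sum of independent binomial variables with parameters $(U_i(t),\mu_i)$. Therefore
$$\mathbb E_yz^{Y(t)}=\psi(z)^t\,\mathbb E_ye^{-\langle\beta(z),U(t)\rangle}.\tag{3.1}$$
The kernel equation of the model is $\psi(z)\phi(\eta)=1$. The relevant solution is selected by the function
$$\Lambda(z)=\psi(z)\min_{0\le\eta\le\beta(z)}\phi(\eta),\qquad z\ge1.\tag{3.2}$$
The minimum is attained at a unique point, since $\phi$ is lower semicontinuous and, by (A1), strictly log-convex where it is finite.

**Lemma 3.1** *The equation $\Lambda(z)=1$ has exactly one root $R>1$, and $\Lambda<1$ on $(1,R)$.*

*Proof:* Each $\beta_i(e^s)$ is concave in $s$, so the set $\{(s,\eta):0\le\eta\le\beta(e^s)\}$ is convex. Hence $\log\Lambda(e^s)$ is convex on $s\ge0$, and it vanishes at $0$. As $s\downarrow0$,
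$$\log\Lambda(e^s)\le\log\psi(e^s)+\log\phi(\beta(e^s))=s\Big(\mathbb EA-\sum_i\mu_i(1-\mathbb EB_i)\Big)+o(s),$$
which is negative by (A3). The minimum in (3.2) is at least $\mathbb P(B=0)\prod_i\bar\mu_i$. By (A1) and (A2), $\psi(z)\to\infty$ as $z$ increases to the radius of convergence of $\psi$, and so $\Lambda(z)\to\infty$. The claim follows from convexity. □

From now on $\beta=\beta(R)$, and $\theta$ is the minimizer in (3.2) at $z=R$. Thus $\psi(R)\phi(\theta)=1$, and in particular $\theta\ne0$.

Define $\tilde{\mathbb P}$ by keeping all independence assumptions and multiplying the one-slot laws of $X$, $A$ and $\varepsilon_i$ by the densities
$$e^{\langle\theta,X\rangle}/\phi(\theta),\qquad R^{A}/\psi(R),\qquad e^{\beta_i}R^{-\varepsilon_i}.$$
Under $\tilde{\mathbb P}$, $\varepsilon_i$ has mean $\tilde\mu_i=\mu_ie^{\beta_i}/R$, and by (A2) both $X$ and $A$ have some finite exponential moment. Let $m=\nabla\log\phi(\theta)$ and $\Sigma$ be the mean and the covariance matrix of $X$ under $\tilde{\mathbb P}$. The matrix $\Sigma$ is nonsingular by (A1). Define
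$$I=\{i:\theta_i<\beta_i\},\qquad J=\{i:\theta_i>0\},\qquad K=\{i:m_i=0\},\qquad M=I\cap J.\tag{3.3}$$
Then $I\cup J=[c]$. The set $K$ consists of the servers whose high-priority load under $\tilde{\mathbb P}$ is exactly one.

**Lemma 3.2**

*(i) $m_I\ge0$ and $m_J\le0$. In particular $M\subset K$.*

*(ii) The number $v=\tilde{\mathbb E}A+\sum_{i\notin I}\tilde\mu_im_i$ is positive.*

*(iii) With $\gamma=(\beta-\theta)_I$, whose coordinates are all positive,*
$$R^nG(y,x,n)=e^{\langle\theta,y\rangle-\langle\theta_J,x\rangle}\sum_{u\in\mathbb Z_+^I}e^{-\langle\gamma,u\rangle}\sum_{t\ge0}\tilde{\mathbb P}_y\big(U_I(t)=u,\ V_J(t)=x,\ Y(t)=n\big).\tag{3.4}$$

*Proof:* (i) These are the first-order conditions for the minimum in (3.2).

(ii) Let $s=\log R$. Convexity gives $\log\psi(R)<s\,\tilde{\mathbb E}A$ and $\log\phi(\theta)\le\langle\theta,m\rangle$. The first inequality is strict because $A$ is not constant. Adding the two gives $0<s\,\tilde{\mathbb E}A+\langle\theta,m\rangle$. By (i), $\langle\theta,m\rangle=\sum_{i\notin I}\beta_im_i$, and each $m_i$ in this sum is nonpositive. The concave function $r\mapsto\beta_i(e^r)$ vanishes at $0$ and has derivative $\tilde\mu_i$ at $s$, so $\beta_i\ge s\tilde\mu_i$. Hence $sv>0$.

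(iii) Since $\psi(R)\phi(\theta)=1$, the likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ for the arrivals up to time $t$ and the variables counted in $N(t)$ is
$$R^{-Y(t)}e^{-\langle\theta,S(t)\rangle-\langle\beta,U(t)\rangle}.$$
Substitute $S(t)=V(t)-y-U(t)$. The formula follows because $\theta$ vanishes outside $J$ and $\beta-\theta$ vanishes outside $I$. □

To insert (3.4) in (2.3), we need $e^{\langle\theta,V\rangle}$ to be integrable. This is the purpose of the condition
$$\phi(\theta^F)<1\quad\text{for every nonempty }F\subset J.\tag{C}$$
The inequality always holds for $F=J$. Since $X\ge-\mathbf 1$, the function $\phi$ is finite on the whole box $0\le\eta\le\theta$.

**Lemma 3.3**

*(i) If (C) holds, then $\mathbb Ee^{\langle\theta+\delta\mathbf 1,V\rangle}<\infty$ for some $\delta>0$.*

*(ii) Condition (C) holds if $\partial_i\partial_j\log\phi\ge0$ for all $i,j$ wherever $\phi$ is finite. In particular, it holds if $B$ has independent coordinates or is a compound Poisson vector.*

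*Proof:* (i) Let $\eta=\theta+\delta\mathbf 1$ with $\delta$ small. Then $\phi(\eta^F)<1$ for every nonempty $F\subset[c]$. If $F$ meets $J$, this follows from (C) by continuity. Otherwise it follows from $\mathbb EX_i<0$. Let $\lambda<1$ be the largest of these values. Then
$$\mathbb Ee^{\langle\eta,V\rangle}\le\sum_{t_1,\dots,t_c\ge0}\mathbb E\prod_ie^{\eta_iS_i(t_i)}=\sum_{t_1,\dots,t_c\ge0}\ \prod_{s=1}^{\max_it_i}\phi\big(\eta^{\{i:\,t_i\ge s\}}\big)\le\sum_{t_1,\dots,t_c\ge0}\lambda^{\max_it_i}<\infty.$$

(ii) Let $i\in F\subset J$ and $0\le s<1$. The function $\partial_i\log\phi$ is nondecreasing in every coordinate and strictly increasing in coordinate $i$. So $\partial_i\log\phi(s\theta^F)<m_i\le0$. Integrating over $s$ gives $\log\phi(\theta^F)<0$.

For independent coordinates the mixed derivatives vanish. For a compound Poisson vector with rate $\lambda$ and jump $Z\in\mathbb Z_+^c$, they equal $\lambda\,\mathbb E[Z_iZ_je^{\langle\eta,Z\rangle}]\ge0$. □

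## 4 Analysis of constrained random walks

For $F\subset[c]$, let $\Sigma_F$ be the corresponding principal submatrix of $\Sigma$. Let $\alpha(F)$ be the degree of homogeneity of the positive harmonic function on the cone $\Sigma_F^{-1/2}(0,\infty)^F$ that vanishes on its boundary. We set $\alpha(\emptyset)=0$, and $\alpha(F)=1$ if $|F|=1$. For $k=|F|\ge2$,
$$\alpha(F)=\sqrt{\lambda_1+(k/2-1)^2}-(k/2-1),$$
where $\lambda_1$ is the first Dirichlet eigenvalue of the spherical simplex cut out by the cone. If $\Sigma_F$ is diagonal, then $\alpha(F)=|F|$. If $|F|=2$ and the correlation coefficient is $r$, then
$$\alpha(F)=\pi/\arccos(-r).\tag{4.1}$$
For nonempty $F$ the cone lies in a half-space, so $\alpha(F)\ge1$.

The exponent of the tail will be
$$\boxed{\ \kappa=\tfrac12\big(\alpha(I\cap K)+\alpha(J\cap K)+|I\cap J|\big).\ }\tag{4.2}$$
We abbreviate $\alpha_1=\alpha(I\cap K)$, $\alpha_2=\alpha(J\cap K)$ and $\hat S(t)=S(t)-tm$.

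The following result is [6, Theorem 1 and Corollary 2] together with [8, Theorem 1], applied to the convex cone $\Sigma^{-1/2}\{w\in\mathbb R^c:w_F>0\}$. The harmonic function of this cone depends only on $w_F$ and has degree $\alpha(F)$. For $F=\emptyset$ the result is Donsker's theorem.

**Theorem 4.1 (Denisov–Wachtel, Duraj–Wachtel)** *Let $Z$ be a centered random walk in $\mathbb R^c$ with covariance $\Sigma$ and all moments finite, and let $Z_F$ be integer valued. For $a\in\mathbb Z_+^F$ put $\sigma_a=\min\{t:a+Z_F(t)\not\ge0\}$. Then*
$$t^{\alpha(F)/2}\,\mathbb P(\sigma_a>t)\to h_0(a)\in[0,\infty),$$
*and $h_0$ is not identically zero. If $h_0(a)>0$, the path $(Z(\lfloor ts\rfloor)/\sqrt t)_{0\le s\le1}$ conditioned on $\sigma_a>t$ converges weakly to the Brownian meander of the cone $\{w_F>0\}$. The meander is continuous, its law does not depend on $a$, and its endpoint has a density that is positive on this cone and zero outside it.*

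We also use the classical local limit theorem, which applies by (A1). It states that $t^{|F|/2}\tilde{\mathbb P}(S_F(t)=w)$ differs from the $N(0,\Sigma_F)$ density at $(w-tm_F)/\sqrt t$ by $o(1)$, uniformly in $w\in\mathbb Z^F$. It implies
$$\sup_w\ \tilde{\mathbb E}\big[1+|\hat S(t)|^2/t;\ S_F(t)=w\big]\le Ct^{-|F|/2}.\tag{4.3}$$
Indeed, split the walk into two halves and bound $|\hat S(t)|^2$ by twice the sum of the squares of the centered halves. In each resulting term, apply the local limit theorem to the other half.

We begin with a constraint at one end of the path. For $a\in\mathbb Z_+^I$ let $\tau_a=\min\{t:a+S_I(t)\not\ge0\}$.

**Lemma 4.1**

*(i) For all $a$ and all $t\ge1$, $\ \tilde{\mathbb E}[1+|\hat S(t)|^2/t;\ \tau_a>t]\le C(1+|a|)^{\alpha_1}t^{-\alpha_1/2}$.*

*(ii) The measures $t^{\alpha_1/2}\,\tilde{\mathbb P}\big(\hat S(\lfloor t\,\cdot\rfloor)/\sqrt t\in\cdot\,,\ \tau_a>t\big)$ converge weakly to $h_1(a)$ times the law of the meander of $\{w_{I\cap K}>0\}$. The constant $h_1(a)$ is finite, and it is positive when all coordinates of $a$ are large.*

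*The same statements hold with $(-S,J,\alpha_2,h_2)$ in place of $(S,I,\alpha_1,h_1)$.*

*Proof:* The only property of $I$ that we use is $m_I\ge0$, so the last sentence follows from Lemma 3.2(i). If $I=\emptyset$, the lemma reduces to Donsker's theorem. Otherwise write $\tau_a=\min(\sigma_a,\sigma'_a)$, where $\sigma_a$ refers to the coordinates in $I\cap K$ and $\sigma'_a$ to those in $I\setminus K$. Theorem 4.1 applies to $\sigma_a$ with $Z=\hat S$.

(i) Fix $a_0$ with $h_0(a_0)>0$. By Theorem 4.1, for all large integers $k$,
$$\tilde{\mathbb P}\big(\sigma_{a_0}>k^2,\ S_i(k^2)\ge k\text{ for all }i\in I\cap K\big)\ge\delta k^{-\alpha_1}.$$
Survival is monotone in the starting point. So if also $k\ge|a|$, the Markov property gives
$$\tilde{\mathbb P}(\sigma_{a_0}>t)\ge\tilde{\mathbb P}(\sigma_{a_0}>k^2+t)\ge\delta k^{-\alpha_1}\tilde{\mathbb P}(\sigma_a>t).$$
Hence
$$\tilde{\mathbb P}(\tau_a>t)\le\tilde{\mathbb P}(\sigma_a>t)\le C(1+|a|)^{\alpha_1}t^{-\alpha_1/2}.\tag{4.4}$$
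Now take $k>\max(2,\alpha_1)$ and $t_j=\min(2^j,t)$. The increment over $(t_j,t_{j+1}]$ is independent of $\{\tau_a>t_j\}$. Minkowski's inequality in $L^k(\tilde{\mathbb P})$ therefore yields
$$\big\|\hat S(t)1_{\{\tau_a>t\}}\big\|_k\le C+C\sum_{j:\,2^j<t}2^{j/2}\,\tilde{\mathbb P}(\tau_a>2^j)^{1/k}\le C(1+|a|)^{\alpha_1/k}\,t^{1/2-\alpha_1/(2k)}.$$
Since $w^2\le1+w^k$ for $w\ge0$, this and (4.4) prove (i).

(ii) Let $\underline a$ be the smallest coordinate of $a$. The coordinates in $I\setminus K$ have positive drift, so Chernoff's bound gives $\tilde{\mathbb P}(\sigma'_a=s)\le Ce^{-4\delta(s+\underline a)}$. For $s\le t/2$, the Markov property, (4.4) and the Cauchy–Schwarz inequality give
$$\tilde{\mathbb P}(\sigma'_a=s,\ \sigma_a>t)\le C(1+|a|+s)^{\alpha_1}e^{-2\delta(s+\underline a)}t^{-\alpha_1/2}.$$
For $s>t/2$ the same bound follows directly from Chernoff's bound. Summing over $s>j$,
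$$\tilde{\mathbb P}(j<\sigma'_a\le t,\ \sigma_a>t)\le C(1+|a|)^{\alpha_1}e^{-\delta(j+\underline a)}t^{-\alpha_1/2}.\tag{4.5}$$

Fix $j$ and replace $\{\tau_a>t\}$ by $\{\sigma'_a>j,\ \sigma_a>t\}$. The stated convergence then holds with the constant $\tilde{\mathbb E}[h_0(a_{I\cap K}+S_{I\cap K}(j));\tau_a>j]$. This follows from the Markov property at time $j$, Theorem 4.1, and dominated convergence using (4.4). These constants decrease in $j$, and by (4.5) we may let $j\to\infty$.

Finally, (4.5) with $j=0$ gives $h_1(k\mathbf 1)\ge h_0(a_0)-Ck^{\alpha_1}e^{-\delta k}>0$ for large $k$. Since $h_1$ is nondecreasing, the positivity claim follows. □

For $y\in\mathbb Z_+^c$, $u\in\mathbb Z_+^I$ and $x\in\mathbb Z_+^J$, put
$$E_t=\{U_I(t)\le u,\ V_J(t)\le x\}.$$
The symbol $\Pi$ stands for a bound of the form $C(1+|y|+|u|+|x|)^C$, where $C$ depends only on the model.

**Lemma 4.2 (Key Lemma)**

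*(i) For all $t\ge1$, $\ \tilde{\mathbb E}_y[1+|\hat S(t)|^2/t;\ E_t]\le\Pi\,t^{-\kappa}$.*

*(ii) The measures $t^\kappa\,\tilde{\mathbb P}_y(\hat S(t)/\sqrt t\in\cdot\,,\ E_t)$ converge weakly to a finite measure on $\mathbb R^c$. The limit is nonzero when all coordinates of $u$ and of $x-y_J$ are large.*

*Proof:* **Step 1: the event $E_t$ in terms of $S$.** By (2.1), $U_i(t)\le u_i$ means that $y_i+u_i+S_i(s)\ge0$ for $0\le s\le t$. Likewise, $V_i(t)\le x_i$ means that $x_i+S_i(s)-S_i(t)\ge0$ for $0\le s\le t$ and that $S_i(t)\le x_i-y_i$.

So on $E_t$ the vector $w=S_M(t)$ satisfies $-y_M-u_M\le w\le x_M-y_M$, which leaves at most $\Pi$ values. For each such $w$ define $a\in\mathbb Z_+^I$ and $b\in\mathbb Z_+^J$ by
$$a_i=y_i+u_i\quad(i\in I\setminus J),\qquad b_i=x_i\quad(i\in J\setminus I),$$
$$a_i=\min(y_i+u_i,\ x_i-w_i),\quad b_i=a_i+w_i\qquad(i\in M).$$
Put
$$T_t^w=\big\{S_M(t)=w,\ \ a+S_I(s)\ge0\ \text{ and }\ b+S_J(s)-S_J(t)\ge0\ \text{ for }0\le s\le t\big\}.$$
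For $i\in M$ the two inequalities coincide on $\{S_M(t)=w\}$. The event $E_t$ is the disjoint union of the $T_t^w$, less the paths on which
$$x_i-y_i<S_i(t)\le x_i\quad\text{for some }i\in J\setminus I.\tag{4.6}$$

**Step 2: upper bounds.** We may assume $t\ge3$. Let $r=\lfloor t/3\rfloor$, and cut the path into three independent blocks:

- the first block $(S(s))_{s\le r}$;
- the middle block $(S(r+s)-S(r))_{s\le t-2r}$;
- the reversed last block $(S(t-s)-S(t))_{s\le r}$, which is a copy of $-S$.

On $T_t^w$, the $I$-coordinates of the first block stay at or above $-a$, and the $J$-coordinates of the reversed last block stay at or above $-b$. Given these two blocks, the increment of $S_M$ over the middle block is prescribed. Bound $|\hat S(t)|^2$ by three times the sum of the squares of the centered block increments. Lemma 4.1(i) for the outer blocks and (4.3) for the middle block give
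$$\tilde{\mathbb E}\big[1+|\hat S(t)|^2/t;\ T_t^w\big]\le\Pi\,t^{-\alpha_1/2}\,t^{-|M|/2}\,t^{-\alpha_2/2}=\Pi\,t^{-\kappa}.$$
This proves (i).

If we also prescribe $S_i(t)$ for one $i\notin M$, then (4.3) gains a factor $t^{-1/2}$. So the paths in $T_t^w$ satisfying (4.6) have probability $O(t^{-\kappa-1/2})$. It remains to prove the convergence in (ii) for each $T_t^w$.

**Step 3: the limit.** If $h_1(a)h_2(b)=0$, the argument of Step 2 gives $\tilde{\mathbb P}(T^w_t)=o(t^{-\kappa})$. So assume $h_1(a)h_2(b)>0$.

Condition on the two events for the outer blocks described in Step 2. Their joint probability is asymptotic to a positive multiple of $t^{-(\alpha_1+\alpha_2)/2}$. By Lemma 4.1(ii) and Skorokhod's representation, we may assume that the centered and rescaled outer blocks converge uniformly, almost surely. The limits are continuous. Their endpoints are strictly positive in the coordinates $I\cap K$ and $J\cap K$, respectively.

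Fix such a convergent realization of the outer blocks. Since $m_M=0$, the prescribed increment of $S_M$ over the middle block, divided by $\sqrt t$, converges. By the local limit theorem, $t^{|M|/2}$ times the probability of this increment tends to a positive limit. It is also bounded by a constant that does not depend on the realization.

Conditioned on this increment, the centered and rescaled middle block converges weakly to a Brownian motion with covariance $\Sigma$, conditioned on the $M$-coordinates of its endpoint. We recall the standard argument. On the first fraction $1-\epsilon$ of the block, the conditioned law has a density with respect to the unconditioned law. By the local limit theorem, this density converges uniformly to the corresponding Brownian density, which is a bounded continuous function of the current position. Donsker's theorem then gives convergence on that fraction. The conditioned increments are exchangeable, so the oscillation over the last fraction $\epsilon$ has the same law as that over the first fraction $\epsilon$. It is therefore negligible as $\epsilon\to0$.

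The limiting middle block is a Brownian bridge plus an independent linear function. The slope is deterministic in the coordinates of $M$ and has a nondegenerate Gaussian law in the other coordinates. Thus the whole path $\hat S(\lfloor t\,\cdot\rfloor)/\sqrt t$ converges weakly to a continuous process $W$ on $[0,1]$.

Consider the constraints in $T_t^w$ that have not yet been imposed. For $i\notin K$ they hold with probability tending to one, because the drift contributes a positive term of order $t$. For $i\in K$ they become, in the limit,
$$\begin{aligned}
\min_{[1/3,\,2/3]}W_i&\ge0&&(i\in M),\\
\min_{[1/3,\,1]}W_i&\ge0&&(i\in K\setminus J),\\
\min_{[0,\,2/3]}W_i-W_i(1)&\ge0&&(i\in K\setminus I).
\end{aligned}\tag{4.7}$$
None of the left-hand sides has an atom. Indeed, given the slope, the minimum over the middle third is the minimum of a one-dimensional Brownian bridge, which has a continuous law. The minimum over an outer third is a constant plus a nondegenerate Gaussian variable. So (4.7) is a continuity set for the law of $W$.

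Moreover, (4.7) has positive probability. It holds when the bridge is uniformly small and the slope is large and positive on $K\setminus J$ and large and negative on $K\setminus I$. Here we use the strict positivity of the endpoints of the outer blocks.

It follows that, for bounded continuous $f$,
$$t^{|M|/2}\,\tilde{\mathbb E}\big[f(\hat S(t)/\sqrt t);\ T_t^w\ \big|\ \text{outer blocks}\big]$$
converges almost surely and boundedly, and that the limit is positive for $f=1$. Dominated convergence gives the convergence in (ii) for $T_t^w$, with a nonzero limit.

Finally, suppose that all coordinates of $u$ and $x-y_J$ are large. Then $w=0$ is admissible, and all coordinates of the corresponding $a$ and $b$ are large. Hence $h_1(a)h_2(b)>0$. □

## 5 Exact tail asymptotics for the low-priority queue

The Key Lemma concerns a fixed large time. We first pass to a fixed large level, and then insert the result in (2.3).

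### 5.1 Asymptotics of the Green function

**Lemma 5.1** *For all $y$ and $x$, the limit $g(y,x)=\lim_{n\to\infty}n^\kappa R^nG(y,x,n)$ exists, and $\sum_xg(y,x)>0$ for every $y$. Moreover, for all $n\ge1$,*
$$n^\kappa R^nG(y,x,n)\le C(1+|y|+|x|)^C\,e^{\langle\theta,y\rangle-\langle\theta_J,x\rangle}.\tag{5.1}$$

*Proof:* Fix $y,u,x$ and put
$$\Theta(n)=\sum_{t\ge0}\tilde{\mathbb P}_y(E_t,\ Y(t)=n),\qquad \chi_t=\frac{N(t)-(\tilde{\mathbb E}A-v)t}{\sqrt t},\qquad \zeta_t=\frac{n-vt}{\sqrt t}.$$

On $E_t$ we have $U_i(t)\le u_i$ for $i\in I$, and $|U_i(t)+S_i(t)|\le x_i+y_i$ for $i\notin I$. So on $E_t$, given the high-priority input, $\chi_t$ has mean and variance
$$-\sum_{i\notin I}\tilde\mu_i\frac{\hat S_i(t)}{\sqrt t}+O\Big(\frac{\Pi}{\sqrt t}\Big)\qquad\text{and}\qquad\sum_i\tilde\mu_i(1-\tilde\mu_i)\frac{U_i(t)}t\le c.$$
When $\hat S(t)/\sqrt t$ stays bounded, this variance tends to a constant. Since $N(t)$ is conditionally a sum of at most $ct$ independent Bernoulli variables, the conditional characteristic function of $\chi_t$ differs from the Gaussian one by $o(1)$, uniformly in the input. The Key Lemma therefore gives
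$$\tilde{\mathbb E}_y[1+\chi_t^2;\ E_t]\le\Pi\,t^{-\kappa},\qquad t^\kappa\,\tilde{\mathbb P}_y(\chi_t\in\cdot\,,\ E_t)\Rightarrow\nu.\tag{5.2}$$
Here $\nu$ is a finite measure on $\mathbb R$ with the same mass as the limit in Lemma 4.2(ii).

The event $Y(t)=n$ says that
$$\frac{A(1)+\dots+A(t)-t\,\tilde{\mathbb E}A}{\sqrt t}=\zeta_t+\chi_t.$$
The left-hand side is independent of $(E_t,\chi_t)$. By the analogue of (4.3) for $A$, it takes a given value $w$ with probability at most $Ct^{-1/2}/(1+w^2)$. We also have $1+\zeta^2\le2(1+\chi^2)(1+(\zeta+\chi)^2)$ for all real $\zeta,\chi$. With (5.2), this gives
$$\tilde{\mathbb P}_y(E_t,\ Y(t)=n)\le\Pi\,t^{-\kappa}\,\frac{\sqrt t}{t+(n-vt)^2}.\tag{5.3}$$

The terms of $\Theta(n)$ with $t\le n/(2\tilde{\mathbb E}A)$ contribute at most $Ce^{-\delta n}$, by Chernoff's bound for the arrivals. Summing (5.3) over the remaining $t$ gives $\Theta(n)\le\Pi\,n^{-\kappa}$. It also shows that the terms with $|n-vt|>k\sqrt n$ contribute at most $\Pi\,n^{-\kappa}(k^{-1}+n^{-1/2})$.

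Let $\varphi$ be the centered normal density whose variance is that of $A$ under $\tilde{\mathbb P}$. The translates of $\varphi$ are uniformly bounded and equicontinuous. So the local limit theorem and (5.2) give, uniformly for $|n-vt|\le k\sqrt n$,
$$\tilde{\mathbb P}_y(E_t,\ Y(t)=n)=t^{-\kappa-1/2}\Big(\int\varphi(\zeta_t+w)\,\nu(dw)+o(1)\Big).$$
In this range $t\sim n/v$ and $\zeta_t-\zeta_{t+1}\sim v/\sqrt t$, so the sum over $t$ is a Riemann sum. Letting $n\to\infty$ and then $k\to\infty$, we obtain
$$n^\kappa\Theta(n)\to v^{\kappa-1}\iint\varphi(\zeta+w)\,d\zeta\,\nu(dw)=v^{\kappa-1}\nu(\mathbb R).$$

By inclusion and exclusion, the indicator of $\{U_I(t)=u,V_J(t)=x\}$ is a signed sum of at most $4^c$ indicators of events of the form $E_t$. So the inner sum in (3.4), multiplied by $n^\kappa$, is bounded by $\Pi$ and has a nonnegative limit. For each $y$ this limit is positive for at least one pair $(u,x)$, because $\nu\ne0$ for large thresholds. Dominated convergence in the sum over $u$ completes the proof. □

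### 5.2 Asymptotics of the joint probabilities and of the marginal distribution

We can now prove the main result.

**Theorem 5.1** *Let $c\ge1$, and assume (A1)–(A3) and (C). Let $R$ be given by Lemma 3.1, $J$ by (3.3), and $\kappa$ by (4.2). Then*
$$\mathbb P(L=n)\sim C_l\,n^{-\kappa}R^{-n},$$
*and, for every $x\in\mathbb Z_+^J$ with $\mathbb P(V_J=x)>0$,*
$$\mathbb P(V_J=x,\ L=n)\sim C_l(x)\,n^{-\kappa}R^{-n}.$$
*The constants are finite and strictly positive. They are given by*
$$C_l(x)=\mathbb E\big[g(V,x)\,R^{L}(1-R^{-\ell});\ \ell>0\big],\qquad C_l=\sum_xC_l(x).$$

*Proof:* By (5.1) and Lemma 3.3(i), Lemma 2.1 applies. Multiply (2.3) by $n^\kappa R^n$. On $\{\ell>0\}$ both $L$ and $\ell$ are at most $c$. So the integrand converges to $g(V,x)(R^L-R^{L-\ell})$, and its absolute value is at most
$$C(1+|V|+|x|)^C\,e^{\langle\theta,V\rangle-\langle\theta_J,x\rangle}.$$
The expectation of this bound is finite by Lemma 3.3(i). It is summable over $x$, because $\theta_i>0$ for $i\in J$. Dominated convergence gives both limits, with finite constants.

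It remains to prove positivity. We have $\mathbb P(\ell>0)>0$, since $\ell(t)>0$ when the system is empty, nothing arrives, and $\varepsilon_1(t)=1$. As $R>1$ and $\sum_xg(y,x)>0$ for every $y$, it follows that $C_l>0$. Hence $C_l(x_0)>0$ for some $x_0$.

The process $V_J$ is itself a Markov chain, and $0$ is accessible from each of its states. So every $x$ with $\mathbb P(V_J=x)>0$ is accessible from $x_0$. Along a path from $x_0$ to $x$, require in addition that all the $A(t)$ and $\varepsilon_i(t)$ vanish. Then $L$ does not change. By stationarity,
$$\mathbb P(V_J=x,L=n)\ge\delta_x\,\mathbb P(V_J=x_0,L=n)$$
for some $\delta_x>0$ that does not depend on $n$. Thus $C_l(x)>0$. □

**Remark 5.1** Under (C), the decay is exactly geometric if and only if $K=\emptyset$. For $c=1$, condition (C) is automatic and $J=\{1\}$. Formula (4.2) then gives $\kappa=0$ if $K=\emptyset$, $\kappa=\frac12$ if $K=\{1\}$ and $I=\emptyset$, and $\kappa=\frac32$ if $I=\{1\}$. These are the three types of [15, 18].

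### 5.3 The role of condition (C)

**Theorem 5.2** *Assume (A1)–(A3), and suppose that $\phi(\theta^F)>1$ for some $F\subset J$. Then $\mathbb Ez^L=\infty$ for some $z\in(1,R)$. In particular, the conclusion of Theorem 5.1 fails.*

*Proof:* Let $\Gamma$ be the Legendre transform of $\log\phi$. Suppose that $w=\nabla\log\phi(\eta)$ for some $\eta$ in the domain of $\phi$. Exponential tilting by $\eta$ and Kolmogorov's inequality give
$$\mathbb P\Big(\max_{s\le k}|S(s)-sw|\le k^{2/3}\Big)\ge e^{-k\Gamma(w)-o(k)}.\tag{5.4}$$
Since $\Sigma$ is nonsingular, this applies to every $w$ near $m$. Also $\Gamma$ is smooth near $m$, with $\Gamma(m)=\langle\theta,m\rangle-\log\phi(\theta)$ and $\nabla\Gamma(m)=\theta$.

Now let $w=\nabla\log\phi(\theta^F)$. Then
$$\Gamma(w)=\langle\theta^F,w\rangle-\log\phi(\theta^F)\le\langle\theta,w^+\rangle-\log\phi(\theta^F).$$
Fix a small $\epsilon>0$ and consider the stationary system. The vector $V(0)$ has the law of $\sup_kS(k)$. So by (5.4), with probability at least $e^{-\epsilon t\Gamma(w)-o(t)}$, we have $V(0)\ge\epsilon tw^+-o(t)$. Independently, with probability at least $e^{-t\Gamma(m-\epsilon w^+)-o(t)}$, we have $S(s)=s(m-\epsilon w^+)+o(t)$ for all $s\le t$.

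When both events occur, (2.1) gives $U(t)\le tm^-+o(t)$. By Lemma 3.2(i), $\langle\beta,m^-\rangle=-\langle\theta,m\rangle$. Therefore
$$\begin{aligned}
\liminf_{t\to\infty}\frac1t\log\mathbb Ee^{-\langle\beta,U(t)\rangle}&\ge\langle\theta,m\rangle-\Gamma(m-\epsilon w^+)-\epsilon\Gamma(w)\\
&\ge\log\phi(\theta)+\epsilon\log\phi(\theta^F)-O(\epsilon^2).
\end{aligned}$$
For small $\epsilon$ this exceeds $\log\phi(\theta)=-\log\psi(R)$. By (2.2) and (3.1), for $1<z<R$,
$$\mathbb Ez^{L}\ge\mathbb Ez^{Y(t)}\ge\psi(z)^t\,\mathbb Ee^{-\langle\beta,U(t)\rangle}.$$
If $z$ is close enough to $R$, the right-hand side tends to infinity with $t$. □

**Remark 5.2** In this proof some high-priority queues fill up before the low-priority queue starts to grow. Such paths are called cascades in [2]. We do not determine the exact tail in this regime, nor in the boundary case where the largest of the values $\phi(\theta^F)$, $\emptyset\ne F\subset J$, equals one.

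## 6 Exact tail asymptotics for particular inputs

### 6.1 A randomly routed Bernoulli stream

In each slot, let a high-priority customer arrive with probability $p$ and join a uniformly chosen server. Its service time is geometric on $\{1,2,\dots\}$ with parameter $\mu_h$. Let $A$ be Bernoulli with parameter $q$, and let $\mu_i=\mu_l$ for all $i$. All four parameters lie in $(0,1)$. For $c=1$ this is the model of [18].

Assumptions (A1) and (A2) hold, and (A3) reads $p/\mu_h+q/\mu_l<c$. Let $\pi_{k,n}$ be the stationary probability that the high-priority queue lengths are $k\in\mathbb Z_+^c$ and that $L=n$. Define
$$\omega=\frac{\bar p\bar\mu_h}{p\mu_h},\qquad \varrho=\frac1{c-1+\sqrt{(c-1)^2+4c\omega}},\qquad s_0=\bar\mu_h(1+2\varrho),$$
$$f(s)=s^c\Big(\bar p+\frac{p\mu_h}{s-\bar\mu_h}\Big),\qquad y_0=\frac{1}{qf(s_0)}-\frac{\bar q}q,\qquad D=\bar\mu_l+\frac{\mu_l}{y_0}-s_0.$$
Let $\alpha_*$ be the value of $\alpha([c])$ when all correlations between distinct coordinates equal $-\varrho$. Thus $\alpha_*=1$ for $c=1$, and $\alpha_*=\pi/\arccos\varrho$ for $c=2$.

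**Theorem 6.1** *In the routed model let $c\ge1$ and $p/\mu_h+q/\mu_l<c$. Then $\mathbb P(L=n)$, and $\pi_{k,n}$ for each fixed $k$, are asymptotic to positive constant multiples of the following sequences.*

*(i) (Geometric) If $D>0$: $\ R^{-n}$, where $R$ is the unique root in $(1,y_0)$ of $(\bar q+qz)f(\bar\mu_l+\mu_l/z)=1$.*

*(ii) (Critical) If $D=0$: $\ n^{-\alpha_*/2}\,y_0^{-n}$.*

*(iii) (Saturated) If $D<0$: $\ n^{-\alpha_*-c/2}\,y_0^{-n}$.*

*Proof:* By symmetry and uniqueness, the minimizer in (3.2) has equal coordinates. We have $\phi(-\mathbf 1\log s)=f(s)$ for $s>\bar\mu_h$. The function $\log f$ is strictly convex in $\log s$, is increasing at $s=1$, and tends to infinity as $s\downarrow\bar\mu_h$. So $f$ has a unique minimizer, which lies in $(\bar\mu_h,1)$.

With $d=s-\bar\mu_h$, the equation $f'(s)=0$ is
$$c\bar p\,d^2+(c-1)p\mu_h\,d-p\mu_h\bar\mu_h=0.$$
Its positive root is $d=2\bar\mu_h\varrho$. Hence the minimizer is $s_0$, we have $y_0>1$, and
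$$\Lambda(z)=(\bar q+qz)\,f\big(\max\{s_0,\ \bar\mu_l+\mu_l/z\}\big).$$

Put $s=e^{-\theta_1}$. Since $\theta\ne0$, we always have $J=[c]$. The other sets are as follows.

- If $D>0$, then $\Lambda(y_0)>1$. So $R<y_0$, $s=\bar\mu_l+\mu_l/R>s_0$, and $I=K=\emptyset$.
- If $D=0$, then $R=y_0$, $s=s_0$, $K=[c]$ and $I=\emptyset$.
- If $D<0$, then $R=y_0$, $s=s_0$ and $K=I=[c]$.

Next we verify (C). Let $b=\mu_h/d$, which exceeds $1$. Under $\tilde{\mathbb P}$, a customer arrives at server $1$ with probability $(p/c)\,b/(\bar p+pb)$, which is greater than $p/c$. Its service time is geometric with parameter $d/s$. Since $\tilde{\mathbb E}B_1\le1$, we get $(p/c)(s/d)<1$. Using $b-1=(1-s)/d$, we find
$$s\Big(1+\frac pc(b-1)\Big)=s+(1-s)\,\frac pc\,\frac sd<1.$$
For $|F|=j\ge1$, Bernoulli's inequality now gives
$$\phi(\theta^F)=s^j\Big(1+j\,\frac pc(b-1)\Big)\le\Big(s\Big(1+\frac pc(b-1)\Big)\Big)^j<1.$$

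Now suppose $K=[c]$, so that $\tilde{\mathbb E}B_i=1$. At most one customer arrives per slot, so $B_iB_j=0$ and $\Sigma_{ij}=-1$ for $i\ne j$. For the geometric law with parameter $d/s$, the ratio of the second moment to the first is $2s/d-1$. Hence
$$\Sigma_{ii}=2s/d-2=2\bar\mu_h/d=1/\varrho.$$
All correlations therefore equal $-\varrho$. Theorem 5.1 gives the stated asymptotics for $\mathbb P(L=n)$ and for $\mathbb P(V=x,L=n)$.

Finally, let $Q$ be the vector of high-priority queue lengths. By lack of memory, given $(Q,L)$ the workloads are sums of independent geometric variables, with $Q_i$ terms at server $i$. Thus
$$\mathbb P(V=x,L=n)=\sum_{k\le x}\pi_{k,n}\,\mathbb P(V=x\mid Q=k).$$
This system is triangular, with diagonal entries $\mu_h^{x_1+\dots+x_c}>0$. So $n^\kappa R^n\pi_{k,n}$ converges for every $k$. The limit is positive for $k=0$. It is positive for every $k$, because $\pi_{k,n}\ge\delta_k\pi_{0,n}$ by the accessibility argument in the proof of Theorem 5.1. □

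**Remark 6.1** For $c=1$, $y_0$ is the branch point found in [18]. Theorem 6.1 also covers the case $\mu_l>\mu_h$, which is not treated there, although our constants are not in closed form.

**Corollary 6.1** *In the stable routed model with $c=2$ and $D<0$,*
$$\kappa=1+\frac{\pi}{\arccos\dfrac1{1+\sqrt{1+8\omega}}}.$$
*Every value in $(3,4)$ is attained. Whenever $\kappa$ is irrational, $\mathbb Ez^L$ is not an algebraic function.*

*Proof:* The formula follows from Theorem 6.1 and (4.1). Taking $p=\mu_h$ makes $\omega$ range over $(0,\infty)$, so $\varrho$ ranges over $(0,\frac12)$ and $\kappa$ over $(3,4)$. For given $p=\mu_h$, choose $\bar\mu_l<s_0$ and then $q$ small. The system is then stable and $D<0$.

For an integer $j>\kappa$, the Abelian theorem for power series shows that the $j$th derivative of $\mathbb Ez^L$ is asymptotic to a positive multiple of $(R-z)^{\kappa-j-1}$ as $z\uparrow R$. Derivatives of an algebraic function have Puiseux expansions, which forces $\kappa$ to be rational. □

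**Example 6.1** Let $c=2$ and $p=\mu_h=\mu_l=\frac12$. The system is stable for $q<\frac12$. Here $\varrho=\frac14$, $s_0=\frac34$, $f(s_0)=\frac{27}{32}$ and $y_0=1+\frac5{27q}$. The sign of $D$ is that of $q-\frac5{27}$. Therefore
$$\kappa=\begin{cases}0,&\frac5{27}<q<\frac12,\\[3pt] \pi/(2\arccos\frac14)\approx1.1917,&q=\frac5{27},\\[3pt] 1+\pi/\arccos\frac14\approx3.3834,&0<q<\frac5{27}.\end{cases}$$
The last two values are irrational. Indeed, twice the cosine of a rational multiple of $\pi$ is an algebraic integer, and $\frac12$ is not one. For $q=\frac19$ we get $y_0=\frac83$, which is the example in the introduction.

**Remark 6.2** Suppose instead that a Poisson number of high-priority customers arrives in each slot, each routed independently and uniformly. Then the $B_i$ are independent, so (C) holds and $\Sigma$ is diagonal. By symmetry $\kappa\in\{0,c/2,3c/2\}$. The variable exponent in Corollary 6.1 thus comes from the competition of the servers for the single arrival of a slot. A Poisson stream split in continuous time has no such dependence.

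### 6.2 The set of all exponents

**Theorem 6.2** *Over all models satisfying (A1)–(A3) and (C), the set of values of $\kappa$ is $\{0\}\cup[\frac12,\infty)$. Every $\kappa>\frac12$ occurs with $c=2$, $B\in\{0,1,2\}^2$ and Bernoulli low-priority arrivals.*

*Proof:* If $K=\emptyset$, then $\kappa=0$, and this case occurs in Example 6.1. Otherwise $K$ meets $I$ or $J$, and so $\kappa\ge\frac12$.

Fix $r\in(-1,1)$. With probability $1-|r|$, let $B^*$ be uniform on $\{0,1,2\}^2$. With probability $|r|$, let it be uniform on the diagonal of this square if $r>0$, and on the antidiagonal if $r<0$. Then $B^*$ is exchangeable and has full support, mean $\mathbf 1$ and correlation $r$. For $\vartheta>0$, let $\mathbb P(B=b)$ be proportional to $e^{-\vartheta(b_1+b_2)}\,\mathbb P(B^*=b)$.

The function $\phi$ has its global minimum $\phi_0<1$ at $\vartheta\mathbf 1$, and tilting by $\vartheta\mathbf 1$ returns the law of $B^*$. For large $\vartheta$ we have $\mathbb EB_i<1$ and
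$$\phi(\vartheta,0)=\phi(0,\vartheta)\le e^{-\vartheta}/\mathbb P(B^*=0)<1.$$
Fix such a $\vartheta$. For a large number $z$, let $A$ be Bernoulli with parameter $q$, where
$$q=\frac{1/\phi_0-1}{z-1},\qquad \mu_1=\mu_2=\frac{1-e^{-\vartheta}}{1-1/z}.$$
These numbers lie in $(0,1)$, and (A3) holds because $q\to0$ as $z\to\infty$. By construction $\beta(z)=\vartheta\mathbf 1$ and $\Lambda(z)=1$. Hence $R=z$, $\theta=\vartheta\mathbf 1$, condition (C) holds, $I=\emptyset$, and $J=K=\{1,2\}$. By (4.1) and (4.2),
$$\kappa=\frac{\pi}{2\arccos(-r)},$$
which ranges over $(\frac12,\infty)$. The same construction with $c=1$ and $B^*$ uniform on $\{0,1,2\}$ gives $\kappa=\frac12$. □

## References

[1] J. Abate and W. Whitt, Asymptotics for M/G/1 low-priority waiting-time tail probabilities. *Queueing Systems* 25 (1997), 173–233.

[2] I. Adan, R. D. Foley and D. R. McDonald, Exact asymptotics for the stationary distribution of a Markov chain: a production model. *Queueing Systems* 62 (2009), 311–344.

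[3] A. Bostan, K. Raschel and B. Salvy, Non-D-finite excursions in the quarter plane. *J. Combin. Theory Ser. A* 121 (2014), 45–63.

[4] H. Dai, D. A. Dawson and Y. Q. Zhao, Exact tail asymptotics for a three-dimensional Brownian-driven tandem queue with intermediate inputs. *ALEA Lat. Am. J. Probab. Math. Stat.* 19 (2022).

[5] D. Denisov and V. Wachtel, Random walks in cones. *Ann. Probab.* 43 (2015), 992–1044.

[6] D. Denisov and V. Wachtel, Alternative constructions of a harmonic function for a random walk in a cone. *Electron. J. Probab.* 24 (2019). Numbering as in arXiv:1805.01437.

[7] J. Duraj, Random walks in cones: the case of nonzero drift. *Stochastic Process. Appl.* 124 (2014), 1503–1518.

[8] J. Duraj and V. Wachtel, Invariance principles for random walks in cones. *Stochastic Process. Appl.* 130 (2020). Numbering as in arXiv:1508.07966.

[9] R. D. Foley and D. R. McDonald, Bridges and networks: exact asymptotics. *Ann. Appl. Probab.* 15 (2005), 542–586.

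[10] H. R. Gail, S. L. Hantler and B. A. Taylor, On a preemptive Markovian queue with multiple servers and two priority classes. *Math. Oper. Res.* 17 (1992), 365–391.

[11] R. Garbit and K. Raschel, On the exit time from a cone for Brownian motion with drift. *Electron. J. Probab.* 19 (2014).

[12] R. Garbit and K. Raschel, On the exit time from a cone for random walks with drift. *Rev. Mat. Iberoam.* 32 (2016), 511–532.

[13] J. Kim, B. Kim and S.-S. Ko, Tail asymptotics for the queue size distribution in an M/G/1 retrial queue. *J. Appl. Probab.* 44 (2007), 1111–1118.

[14] M. Kobayashi and M. Miyazawa, Revisit to the tail asymptotics of the double QBD process: refinement and complete solutions for the coordinate and diagonal directions. arXiv:1201.3167.

[15] H. Li and Y. Q. Zhao, Exact tail asymptotics in a priority queue—characterizations of the preemptive model. *Queueing Systems* 63 (2009), 355–381.

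[16] T. A. Nguyen and V. Wachtel, Random walks with drift in the positive quadrant. arXiv:2602.07538.

[17] A. Sleptchenko, J. Selen, I. Adan and G.-J. van Houtum, Joint queue length distribution of multi-class, single server queues with preemptive priorities. arXiv:1411.3176.

[18] Y. Song, Z. Liu and H. Dai, Exact tail asymptotics for a discrete-time preemptive priority queue. arXiv:1401.7722.

[19] Y. Q. Zhao, Kernel method—an analytic approach for tail asymptotics in stationary probabilities of 2-dimensional queueing systems. arXiv:2101.11661.
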